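# Zipf's law and the core vocabulary of the Random Language Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine rigorously the word frequencies of the Random Language Model (RLM) in the frozen phase of its scaling limit, $x=\tilde\epsilon_d\log N<1/8$. We consider normalized grammars with a fixed start symbol and a lexicon much larger than the number $N$ of hidden symbols. The mean sentence length $\bar\ell$ is fixed, or diverges as $N^{o(1)}$. The reduced surface temperature satisfies $a'<1/\zeta$, with $\zeta$ the exponent below; for long sentences this says only that the surface is frozen.

We prove that the rank-frequency law has two regimes, as it does in natural language. For ranks $1\ll r\ll N/\bar\ell^2$ the frequency is proportional to $r^{-\zeta}$, where $1<\zeta\le\log_2[(2\bar\ell-1)/(\bar\ell-1)]$. Zipf's exponent one therefore follows from long sentences, throughout the frozen phase. At ranks of order $N$, an exactly determined scaling function carries the law over to $r^{-1/a'}$. Above either freezing transition the first regime disappears.

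We also obtain the growth of the numbers of distinct words and rules, which corrects the semi-annealed theory at fixed $\bar\ell$. For fixed $\bar\ell>3/2$ and a lexicon polynomially larger than $N$, the optimal excess prediction loss after $1\ll m\ll N^\zeta$ unparsed sentences is shown to scale as $m^{-(1-1/\zeta)}$.

## I. Introduction

In large corpora, the frequency of the $r$th most common word follows two power laws. Over a core vocabulary of about $10^4$ words it is close to Zipf's $1/r$. Beyond the core it is steeper, with an exponent that varies among languages [1,2]. Vocabulary growth, described by Heaps' law, bends at the corresponding corpus size [2]. In the speech of children, the Zipf exponent tends to fall as utterances lengthen [3]. A theory linking these observations to syntax should explain why the first exponent is universal and the second is not.

The Random Language Model, introduced in Ref. [4], is an ensemble of stochastic context-free grammars in which this question can be posed. Ref. [5] expanded its symbol frequencies in powers of a transition matrix and argued that they have no singularity at finite $N$.

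Refs. [6,7] identified a scaling limit, $N\to\infty$ at fixed $x=\tilde\epsilon_d\log N$, in which each row of the grammar is a Random Energy Model (REM) that freezes at $x=1/8$. In a semi-annealed approximation, Ref. [6] obtained the law $r^{-1/a'}$ for ranks beyond $N$. This describes the steep, non-universal regime. The law $1/r$ was not derived, and in simulations it fitted only a short intermediate range of ranks. The approximation neglects the root of the derivation, which, as noted there, requires very large trees.

Here we solve the quenched problem, and find that the root produces the missing regime. Under the assumptions (H) stated in Sec. II, the ranked word frequencies obey

$$
f_{(r)}\propto r^{-\zeta}\quad(1\ll r\ll N/\bar\ell^2),\qquad f_{(r)}\propto r^{-1/a'}\quad(r/N\gg1),
$$

where the second law is obtained by taking $N\to\infty$ before $r/N\to\infty$. We find the amplitudes of both laws and the crossover at $r\asymp N$. In the scaling limit, $\zeta$ tends to the solution $\zeta_*$ of an explicit equation, and at large $\bar\ell$

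$$
\zeta_*=1+\frac{1}{2h\bar\ell}+O(\bar\ell^{-2}),\qquad h=\log2+\psi(1)-\psi(1-\sqrt{8x}),\tag{1}
$$

with $\psi$ the digamma function. The first exponent is thus controlled by sentence length, and the second by the surface temperature.

Several ingredients have precedents. The mechanism behind the core is that of random typing [8,9], and its branching-process form is related to Nerman's theorem [10]. The crossover equation is a smoothing transform [11], of the kind known for PageRank with a spread-out source [12]. Our path counting is close to that used for first-passage percolation on random graphs [13,14]. The entropy $\psi(1)-\psi(1-a)$ and the competition between walk length and $\log N$ appear in the mixing theory of sparse random chains [15,16]. What we add is a proof that these mechanisms govern the RLM, from a single source up to the scale at which the grammar is exhausted, together with the resulting laws for text.

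### A. Roadmap

We first relate the RLM to random typing, which identifies the exponent. We then write symbol frequencies as sums over paths and evaluate them in the core and at the crossover. After adding the surface layer, we derive Zipf's law (Theorem 1), Heaps' law (Theorem 2) and the learning curve (Theorem 3). The longer estimates are proved in the Appendices.

### B. Model definition

We use model P of Ref. [6]. There are $N$ hidden symbols $i,j,k$ and $T$ words $B$. Let $X_{ijk}$ and $Y_{iB}$ be independent centered Gaussians with variances $1/(2\tilde\epsilon_d)$ and $1/(2\tilde\epsilon_s)$. The grammar $\mathcal G$ consists of

$$
M_{ijk}=\frac{e^{X_{ijk}}}{\sum_{j',k'}e^{X_{ij'k'}}},\qquad O_{iB}=\frac{e^{Y_{iB}}}{\sum_{B'}e^{Y_{iB'}}}.
$$

We fix $x=\tilde\epsilon_d\log N>0$ and $y=\tilde\epsilon_s\log T>0$, and write $a=\sqrt{8x}$ and $a'=\sqrt{4y}$.

Each sentence starts from symbol 1. Symbol $i$ emits the word $B$ with probability $p_EO_{iB}$ and branches into $jk$ with probability $qM_{ijk}$, where $q=1-p_E<1/2$. Put $\delta=1-2q$. The mean sentence length is $\bar\ell=p_E/\delta$, so that $\delta=1/(2\bar\ell-1)$.

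Let $G_i$ be the mean number of occurrences of $i$ in a derivation. Let $f_B$ be the relative frequency of $B$ in an infinite corpus. For a given grammar,

$$
A_{ij}=q\sum_k(M_{ijk}+M_{ikj}),\qquad G_i=\sum_{d\ge0}(A^d)_{1i},\qquad f_B=\delta\sum_iG_iO_{iB}.\tag{2}
$$

The ranked frequencies are $f_{(1)}\ge f_{(2)}\ge\cdots$.

Limits are taken as $N\to\infty$. We write $o_P$ and $O_P$ for estimates in probability. Between random quantities, $\sim$ means that the ratio tends to one in probability. Constants $c,C>0$ do not depend on $N$.

## II. Connection to random typing

Every occurrence of a word ends a descent from the root, which chooses a rule and one of its children at each step. A frozen row has few important rules. Different descents should therefore reach different symbols until about $N$ symbols have been visited. They then resemble strings typed at random, with emission acting as the space bar. The rest of the paper justifies this picture.

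We first need the statistics of one row. For $0<b<1$, the Poisson–Dirichlet law $\mathrm{PD}(b,0)$ has mean counting measure and moments [17]

$$
\nu_b(dw)=\frac{\sin\pi b}{\pi}\,w^{-1-b}(1-w)^{b-1}dw,\qquad J_b(\theta)=\int_0^1w^\theta\nu_b(dw)=\frac{\Gamma(\theta-b)}{\Gamma(\theta)\Gamma(1-b)}\quad(\theta>b).
$$

**Lemma 1.** Let $w_1\ge\dots\ge w_n$ be the ranked, normalized values of $e^{\sigma Z_j}$, where the $Z_j$ are independent standard Gaussians and $\sigma=\sqrt{2\log n}/b$.

(i) If $b<1$, then $(w_j)$ converges in law to $\mathrm{PD}(b,0)$. For each $\theta>b$, every moment of $\sum_jw_j^\theta$ is bounded in $n$. Moreover, $w^\theta$ times the mean counting measure of $(w_j)$ converges weakly to $w^\theta\nu_b$.

(ii) If $b>1$, then $\mathbb Ew_1\le n^{-c}$ for large $n$.

The proof is in Appendix A. A row of $M$ has $(n,b)=(N^2,a)$, and a row of $O$ has $(n,b)=(T,a')$. We call their mean counting measures $\nu^M$ and $\nu^O$.

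Define $s\in(0,1)$ and $\zeta$ by

$$
\Lambda(\theta)=2q^\theta\int w^\theta\nu^M(dw),\qquad \Lambda(s)=1,\qquad \zeta=1/s.\tag{3}
$$

The root exists and is unique, since $\Lambda$ decreases from $2N^2$ at $\theta=0$ to $2q<1$ at $\theta=1$. Normalization gives $\sum_{j,k}M_{ijk}^s\ge1$, hence $2q^s\le1$. Therefore

$$
1<\zeta\le\log_2\frac1q=\log_2\frac{2\bar\ell-1}{\bar\ell-1}.\tag{4}
$$

If $a<1$ and $q\to q_*$, Lemma 1 shows that $s$ tends to the unique root $s_*=1/\zeta_*\in(a,1]$ of

$$
2q_*^{\,s_*}\,\Gamma(s_*-a)=\Gamma(s_*)\,\Gamma(1-a).\tag{5}
$$

Thus $\zeta_*$ decreases with $\bar\ell$. Expanding Eq. (5) at large $\bar\ell$ gives Eq. (1). We retain the finite-$N$ root $s$ in exponents, since it multiplies logarithms of order $\log N$.

Except in Sec. V C, we assume:

> **(H)** $x<1/8$ and $T/N\to\infty$. Either $\bar\ell>1$ is fixed, or $\bar\ell\to\infty$ with $\log\bar\ell=o(\log N)$. Finally, $a'<s_*$.

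When $\bar\ell\to\infty$ we have $s_*=1$, and the last condition is just $y<1/4$.

Fix $\theta$ with $\max(a,a')<\theta<s_*$, and set

$$
\mu=\log\frac1{q_*}+\psi(s_*)-\psi(s_*-a),\qquad \kappa=\frac{\Gamma(1-s)}{s\mu},\qquad t_N=\Big(\frac N\kappa\Big)^{\zeta}.\tag{6}
$$

Here $\mu$ is the limit of $-\Lambda'(s)$. Since $\delta=\Lambda(s)-\Lambda(1)$, we have $1-s\asymp\delta$ and $\kappa\asymp\bar\ell$. If $\bar\ell\to\infty$, then $\mu=h$ and $\kappa\delta\to1$. We will also use $\Lambda(2s)\le q^s\Lambda(s)\le2^{-s}$.

## III. Scaling in the frozen phase

### A. Paths

An *edge* is a rule $i\to jk$ with one child selected. It leads from $i$ to that child and has weight $qM_{ijk}$. There are $2N$ edges from $i$ to any given symbol. Paths start at symbol 1, and the weight $w(\gamma)$ of a path is the product of its edge weights. Thus $G_i$ is the total weight of paths ending at $i$.

Let $K=\lceil\bar\ell\log^2N\rceil=N^{o(1)}$. Then $(2q)^K$ is smaller than every power of $1/N$. A path is *simple* if it has at most $K$ edges and repeats no symbol. Let $g_i$ be the total weight of simple paths ending at $i$, and put $\Delta=\sum_i(G_i-g_i)$.

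Let $\sigma_d$ be $(2N^2)^d$ times the law of a product of $d$ independent copies of $qM_{111}$. Its moments are $\int w^\beta d\sigma_d=\Lambda(\beta)^d$. A simple path uses distinct rows, so for $d\le K$ and $F\ge0$,

$$
\mathbb E\sum_{\gamma\text{ simple},\,|\gamma|=d}F(w(\gamma))=\frac{(N-1)\cdots(N-d)}{N^d}\int F\,d\sigma_d.\tag{7}
$$

In particular, the mean of $\sum w(\gamma)^s$ over all simple paths is at most $K+1$. Prescribing the symbol at one later position of the path costs a factor $O(1/N)$.

We use two test functions,

$$
\iota(z)=\mathbf 1[z>1],\qquad \chi(z)=1-e^{-z}.
$$

The first gives ranks and the second gives vocabulary sizes. The function $\chi$ is subadditive and satisfies $\chi(z)\le z^\beta$ for $0<\beta\le1$. Define

$$
Z_\phi(t)=\sum_{\gamma\text{ simple}}\phi(tw(\gamma)),\qquad S_\phi(t)=\sum_{d\ge0}\int\phi(tw)\,\sigma_d(dw).
$$

Eq. (7) gives $\mathbb EZ_\phi\le S_\phi$.

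**Lemma 2.** For every $\phi\ge0$ and $t>0$,

$$
S_\phi(t)\le t^s\sum_{k\in\mathbb Z}\ \sup_{2^k\le z\le2^{k+1}}z^{-s}\phi(z).
$$

In particular, $S_\iota(t)\le Ct^s$ and $S_\chi(t)\le C\kappa t^s$. If $t\to\infty$ with $N$, then $S_\iota(t)\sim t^s/(s_*\mu)$ and $S_\chi(t)\sim\kappa t^s$.

The proof is in Appendix A. To pass from means to a typical grammar, introduce

$$
W_N=\sum_{\gamma\text{ simple},\,|\gamma|=K}w(\gamma)^s,\qquad Q(t)=\sum_{\substack{\gamma\ne\gamma'\text{ simple}\\ \text{same endpoint}}}\chi(tw(\gamma))\,\chi(tw(\gamma')).
$$

**Lemma 3.**

(i) Both $\mathbb E\Delta^s$ and $\mathbb E\Delta$ are at most $N^{-1+o(1)}$.

(ii) For all $t>0$, $\mathbb EQ(t)\le C(\kappa t^s)^2/N$.

(iii) If $t\to\infty$ and $t=O(t_N)$, then $Z_\phi(t)/S_\phi(t)-W_N\to0$ in $L^2$, for $\phi=\iota,\chi$.

(iv) $W_N$ converges in law to a variable $W>0$ with mean one and finite variance. It satisfies

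$$
W\overset{d}{=}\sum_j(q_*w_j)^{s_*}(W_j+W_j'),
$$

where $(w_j)$ is $\mathrm{PD}(a,0)$ and $W_j,W_j'$ are independent copies of $W$. If $\bar\ell\to\infty$, then $W=1$.

The proof is in Appendix B. At leading order, the grammar enters these sums only through the number $W_N$.

### B. Core regime

We distinguish two regimes for the scale $t$, each with a normalization $\mathcal N$:

- **Core:** $t\to\infty$ and $\kappa^2t^s=o(N)$, with $\mathcal N=S_\phi(t)$.
- **Crossover:** $t/t_N\to u\in(0,\infty)$, with $\mathcal N=N$.

In both regimes $t^s=O(N)$. Lemma 3(i) then gives $\mathbb E(t^{1-s}\Delta)^s\le N^{-s+o(1)}$, so

$$
t\Delta=o_P(t^s).\tag{8}
$$

Suppose that contributions $z_\alpha\ge0$ are merged into $z=\sum z_\alpha$. Put $Q=\sum_{\alpha\ne\beta}\chi(z_\alpha)\chi(z_\beta)$. For $0<\eta<1$,

$$
\begin{gathered}
\sum\chi(z_\alpha)-Q\le\chi(z)\le\sum\chi(z_\alpha),\\
\sum\iota(z_\alpha)-3Q\le\iota(z)\le\sum\iota\Big(\frac{z_\alpha}{1-\eta}\Big)+\frac{Q}{\chi(1)\chi(\eta)}.
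\end{gathered}\tag{9}
$$

The first line is Bonferroni's inequality. For the lower bound in the second, $k$ terms above 1 give $3Q\ge k(k-1)$. For the upper bound, if $z>1$ and every $z_\alpha\le1-\eta$, then $Q\ge\sum\chi(z_\alpha)\chi(z-z_\alpha)\ge\chi(1)\chi(\eta)$.

Let $n_\phi(t)=\sum_i\phi(tg_i)$.

**Proposition 1.** Let $\phi=\iota$ or $\chi$. In the core, $n_\phi(t)=(W_N+o_P(1))S_\phi(t)$. In both regimes,

$$
\mathbb En_\phi(tw)\le C\mathcal Nw^s\qquad(0<w\le1).\tag{10}
$$

*Proof.* Apply Eq. (9) to the simple paths ending at each symbol, and sum over symbols. In the core, Lemma 3(ii) gives $\mathbb EQ(t)=o(t^s)$. The first claim follows from Lemmas 2 and 3(iii) on letting $\eta\to0$.

The same inequalities give $\mathbb En_\chi(t)\le C\kappa t^s$ and $\mathbb En_\iota(t)\le Ct^s+C(\kappa t^s)^2/N$ for all $t>0$. Together with $\iota\le\chi/\chi(1)$, these imply Eq. (10). ∎

### C. Crossover regime

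At $t\asymp t_N$, many paths reach the same symbol. Their sum is governed by

$$
\Psi(u)=1-\exp\Big[-2\int_0^1\Psi(q_*uw)\,\nu_a(dw)\Big],\qquad \Psi(u)=u^{s_*}+O(u^{2s_*}).\tag{11}
$$

Equation (11) has exactly one nonnegative solution. Indeed, by Eq. (5) the right-hand side maps $u^{s_*}$ to $\chi(u^{s_*})$. It also contracts the distance $\sup_u|\Psi_1(u)-\Psi_2(u)|/u^{2s_*}$ by the factor $2q_*^{2s_*}J_a(2s_*)<1$. Iteration from $u^{s_*}$ therefore computes $\Psi$, and shows that $\Psi(u)\le u^{s_*}$.

For $0<b<s_*$, define

$$
\mathcal H_b(z)=\int_0^1\Psi(zw)\,\nu_b(dw).
$$

**Proposition 2.** There is a random variable $R>0$ with $\mathbb Ee^{-uR}=1-\Psi(u)$. The weak distance between the empirical law of $(t_Ng_i)_{i\le N}$ and the law of $W_N^\zeta R$ at fixed $W_N$ tends to zero in probability. At the crossover, moreover,

$$
\frac1N\sum_{i,j,k}\chi(tqg_iM_{ijk})=\mathcal H_a(q_*uW_N^\zeta)+o_P(1).\tag{12}
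$$

The proof is in Appendix C.

The bound on $\Psi$ gives $\mathbb P(R>z)\le Cz^{-s_*}$. At fixed $\bar\ell$, Karamata's Tauberian theorem [18] sharpens this to

$$
\mathbb P(R>z)\sim\frac{z^{-s_*}}{\Gamma(1-s_*)}\qquad(z\to\infty).\tag{13}
$$

When $\bar\ell\to\infty$, expanding Eq. (11) to second order gives $\mathbb ER=1$ and $\mathbb ER^2=2/(1+a)$.

## IV. Surface layer

Let $\tilde n_\phi(t)=\sum_B\phi(tf_B/\delta)$.

**Proposition 3.** For $\phi=\iota,\chi$,

$$
\frac{\tilde n_\phi(t)}{\mathcal N}=o_P(1)+\begin{cases}J_{a'}(s_*)\,W_N&\text{in the core},\\[2pt] \displaystyle\int\mathbb E_R\,\phi(uW_N^\zeta Rw)\,\nu_{a'}(dw)&\text{at the crossover}.\end{cases}
$$

*Proof.* We first replace $f_B/\delta$ by $\sum_ig_iO_{iB}$. This changes $\tilde n_\chi$ by at most $t\Delta$. It moves the argument of $\iota$ by more than $\eta$ for at most $t\Delta/\eta$ words. By Eq. (8), and since the claimed limits depend continuously on a rescaling of $t$, the replacement is harmless.

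Next we count lexical rules, through $\sum_{i,B}\phi(tg_iO_{iB})$. By Eq. (10) and Lemma 1, the terms with $O_{iB}\le\eta$ have total mean at most $C\mathcal N\eta^{s-\theta}$.

Given $M$, the remaining terms form independent row sums, each at most $1/\eta$. Their total has conditional mean

$$
\int_{(\eta,1]}n_\phi(tw)\,\nu^O(dw),
$$

and conditional variance $O_P(\mathcal N)=o_P(\mathcal N^2)$. The integrand is monotone in $w$, and $\nu_{a'}$ has no atoms. Propositions 1 and 2 therefore evaluate this integral. Letting $\eta\to0$ gives the stated limits for lexical rules.

Finally, we merge rules emitting the same word, using Eq. (9). Different rows of $O$ are independent and symmetric in $B$. The conditional mean of the total error $Q$ is therefore at most

$$
\frac1T\Big(\int n_\chi(tw)\,\nu^O(dw)\Big)^2=O_P\Big(\frac{(\kappa t^s)^2}{T}\Big).
$$

This is $o_P(\mathcal N)$ in both regimes, because $T/N\to\infty$. ∎

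## V. Application to natural language

### A. Zipf's law

Define the crossover frequency and scaling function

$$
f_*=\delta\Big(\frac{\kappa W_N}{N}\Big)^{\zeta},\qquad \mathcal Z(v)=\frac{\sin\pi a'}{\pi a'}\ \mathbb E\Big(\frac Rv-1\Big)_+^{a'}.
$$

The function $\mathcal Z$ decreases continuously from $\infty$ to $0$, and strictly while it is positive. Its inverse is therefore defined on $(0,\infty)$.

**Theorem 1 (two-regime Zipf law).** Assume (H).

(a) For any sequence of ranks with $r\to\infty$ and $r\bar\ell^2/N\to0$,

$$
f_{(r)}\sim\delta\left(\frac{J_{a'}(s_*)\,W_N}{s_*\,\mu\,r}\right)^{\zeta}.\tag{14}
$$

If in addition $\bar\ell\to\infty$ and $\log r=o(\bar\ell)$, then

$$
f_{(r)}\sim\frac{1}{2h\bar\ell\,r}.\tag{15}
$$

(b) For each fixed $\rho>0$, $f_{(\lceil\rho N\rceil)}\sim f_*\,\mathcal Z^{-1}(\rho)$. As $\rho\to\infty$,

$$
\mathcal Z^{-1}(\rho)\sim\Big(\frac{\sin\pi a'}{\pi a'}\,\frac{\mathbb ER^{a'}}{\rho}\Big)^{1/a'}.
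$$

For fixed $\bar\ell$, as $\rho\to0$,

$$
\mathcal Z^{-1}(\rho)\sim\Big(\frac{J_{a'}(s_*)}{\Gamma(1-s_*)\,\rho}\Big)^{\zeta_*},
$$

which matches Eq. (14).

*Proof.* Apply Proposition 3 with $\phi=\iota$ and $t=(vr)^\zeta$, for fixed $v>0$. The number of words with $f_B>\delta(vr)^{-\zeta}$ is

$$
vr\Big(\frac{J_{a'}(s_*)W_N}{s_*\mu}+o_P(1)\Big).
$$

This count is monotone in $v$, and both $W_N$ and $1/W_N$ are tight. Using a finite grid of values of $v$, we may invert it to obtain Eq. (14). Equation (15) follows from $W=J_{a'}(1)=1$, $\mu=h$ and $\zeta-1=O(1/\bar\ell)$.

For (b), direct integration gives

$$
\nu_{a'}((z,1])=\frac{\sin\pi a'}{\pi a'}\Big(\frac1z-1\Big)_+^{a'}.
$$

Hence $\mathcal Z(v)=\int\mathbb P(Rw>v)\,\nu_{a'}(dw)$. Proposition 3 and the same grid argument show that $N^{-1}\#\{B:f_B>vf_*\}\to\mathcal Z(v)$ in probability. Inverting gives the first claim.

The two asymptotic forms follow by dominated convergence. The first uses $\mathbb ER^{a'}<\infty$, and the second uses Eq. (13). ∎

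The core exponent does not involve the surface temperature, and Eq. (4) confines it independently of the hidden temperature. For $\bar\ell=15$, the value used in the simulations of Refs. [4,6], every $x<1/8$ gives $1<\zeta<1.051$. Its decrease with $\bar\ell$ has the sign observed in children's speech [3].

For fixed $\bar\ell$, the two regimes meet at ranks of order $N$. This supports the identification of $N$ with the size of the core vocabulary proposed in Ref. [6].

### B. Heaps' law

Consider $m$ independent sentences from one grammar. Let $\ell=m\bar\ell$ and $n=\ell-m$ be the mean numbers of words and branchings. Let $V$ count the distinct words and $p$ the distinct branching rules that occur.

**Theorem 2 (vocabulary and rule growth).** Assume (H).

(a) If $\bar\ell$ is fixed, $m\to\infty$ and $m=o(N^\zeta)$, then

$$
V\sim J_{a'}(s_*)\,\kappa W_N(\delta\ell)^s,\qquad p\sim J_a(s_*)\,\kappa W_N(\delta n)^s.
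$$

(b) If $m/t_N\to u\in(0,\infty)$, then

$$
\frac VN=\mathcal H_{a'}(\ell f_*)+o_P(1),\qquad \frac pN=\mathcal H_a(nf_*)+o_P(1).
$$

For $b=a,a'$, we have $\mathcal H_b(z)\sim J_b(s_*)z^{s_*}$ as $z\to0$, and $\mathcal H_b(z)\sim z^b\,\mathbb ER^b/\Gamma(1+b)$ as $z\to\infty$.

*Proof.* Appendix D shows that, in both cases,

$$
V=\sum_B\chi(\ell f_B)+o_P(\kappa m^s),\qquad p=\sum_{i,j,k}\chi(mqG_iM_{ijk})+o_P(\kappa m^s).\tag{16}
$$

The claims for $V$ follow from Proposition 3 with $t=\delta\ell$.

For $p$, Eq. (8) lets us replace $G_i$ by $g_i$. Part (b) then follows from Eq. (12), since $mq=\delta n$. For (a), each rule supplies two edges, so subadditivity gives

$$
n_\chi(m)-1\le2\sum_{i,j,k}\chi(mqg_iM_{ijk})\le Z_\chi(m)+m\Delta.
$$

Thus $p\sim\kappa W_Nm^s/2$. By Eq. (5), this is the stated formula.

The asymptotic forms follow by dominated convergence. At small $z$ we use $\Psi(u)\le u^{s_*}$. At large $z$ we use that $\int\chi(zw)\nu_b(dw)$ is at most $Cz^b$ and is asymptotic to $z^b/\Gamma(1+b)$. ∎

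We can now test the semi-annealed theory. With its closure $c(a)\approx1-a$, Ref. [6] predicts in the strict scaling limit that

$$
\frac pN\simeq\Gamma(1-a)\Big(\frac{1-a}{a}\,\frac nN\Big)^a.
$$

At fixed $\bar\ell$ this fails. When $n/N$ is fixed, Theorem 2(a) gives $p/N\to0$, and the novelty exponent is $s_*>a$. The scaling variable is $n/N^\zeta$.

If instead $\bar\ell/\log N\to\infty$, then $Nf_*\to1$ in probability, and $p/N$ tends to $\mathcal H_a(n/N)$. The predicted exponent $a$ is then correct at large $n/N$. The ratio of the exact amplitude to the predicted one is

$$
\frac{\sin\pi a}{\pi a}\Big(\frac{a}{1-a}\Big)^a\,\mathbb ER^a.
$$

The first two moments of $R$ and Hölder's inequality give $[(1+a)/2]^{1-a}\le\mathbb ER^a\le1$. At $a=1/2$ the ratio therefore lies between $0.55$ and $0.64$. This is consistent with the factor of about $0.6$ between simulation and theory reported in Ref. [6]. In those simulations $N^{\zeta-1}\le1.21$, so the root has little effect.

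### C. Above the freezing transitions

The contribution of one-word sentences to $f_B$ is $\delta O_{1B}$. Outside the frozen phase, nothing else contributes appreciably to any one word.

**Proposition 4.** Suppose $T\ge N$, $\bar\ell=N^{o(1)}$, and either $x>1/8$ or $y>1/4$. There is $c=c(x,y)>0$ such that, with probability tending to one,

$$
\max_B\,(f_B-\delta O_{1B})\le N^{-c}.
$$

*Proof.* If $y>1/4$, independence of the lexical rows gives

$$
\mathbb E\sum_Bf_B^2\le\mathbb E\max_BO_{1B}+1/T.
$$

Lemma 1(ii) and Markov's inequality prove the claim.

Suppose $x>1/8$. By Eq. (2), $f$ is the law of the word emitted by a walk from symbol 1 that stops with probability $\delta$ at each step. Hence $\mathbb E\sum_B(f_B-\delta O_{1B})^2$ is the probability that two such walks, in the same random grammar, both leave the root and emit the same word.

They choose the same first rule with probability at most $N^{-c}$, by Lemma 1(ii). Otherwise, until a symbol repeats, each new symbol takes any given value with probability at most $2/N$. A repetition thus has probability $O(\delta^{-2}/N)$. Without one, the words agree with probability $1/T$. Markov's inequality completes the proof. ∎

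The Zipf core is therefore a signature of freezing that can be read from the text alone.

## VI. Application to language-model scaling laws

Ref. [6] relates predictive entropy to rule novelty by assuming that each rule reveals a fixed amount of information when used. Related links between novelty and learning curves appear in Refs. [19,20]. Here the learner sees only sentences, and we make no assumption about what they reveal.

Let $D_m$ be a corpus of $m$ sentences and $I_m=I(\mathcal G;D_m)$. Consider the logarithmic loss on the next sentence, averaged over the ensemble. The smallest excess loss of any predictor, relative to one that knows the grammar, is

$$
\mathcal E_m=I_{m+1}-I_m.
$$

**Theorem 3 (learning curve).** Assume (H), with $\bar\ell>3/2$ fixed and $T\ge N^{1+\eta}$ for some fixed $\eta>0$. If $m\to\infty$ and $m=o(N^\zeta)$, then for large $N$,

$$
c\,m^{-(1-1/\zeta)}\log T\le\mathcal E_m\le C\,m^{-(1-1/\zeta)}\log T.
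$$

The constants do not depend on the sequence $m$. The same bounds hold if sentences are replaced by their full derivations.

*Proof.* Equation (4) gives $\zeta_*<2$. By Lemma 3(i), $m\,\mathbb E\Delta=o(m^s)$. We show that $I_m\asymp m^s\log T$.

*Upper bound.* The table of rule counts is a sufficient statistic for the derivations, so its entropy bounds $I_m$. It can be encoded by listing the rules used and their counts. A rule with count $k\ge1$ costs at most $Ck^\theta\log T$.

An integer count with conditional mean $z$ has $\theta$th moment at most $\phi(z)=\min(z,z^\theta)$. This function is concave, hence subadditive. Lemmas 1 and 2 therefore give

$$
I_m\le C\log T\Big[1+m\,\mathbb E\Delta+\int S_\phi(mw)\,(\nu^M+\nu^O)(dw)\Big]\le Cm^s\log T.
$$

*Lower bound.* Let $\mathcal V$ be the set of words seen. Averaged over grammars, it is uniform given its size. Theorem 2(a) and $m^s\le N$ give

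$$
H(\mathcal V)\ge\mathbb E\log\binom TV\ge c\,m^s\log T.
$$

Let $\omega(z)=z\log(e/z)$ for $z\le1$, and $\omega(z)=1$ for $z>1$. Given $\mathcal G$, the indicator that $B$ is seen has entropy at most $\omega(\ell f_B)$. The function $\omega$ is increasing and concave, and $\omega(z)\le z\log T+1/T$. Separating simple paths from the others gives

$$
H(\mathcal V\mid\mathcal G)\le\int S_\omega(mw)\,\nu^O(dw)+m\,\mathbb E\Delta\,\log T+1=o(m^s\log T).
$$

Thus $I_m\ge I(\mathcal G;\mathcal V)\ge c\,m^s\log T$. Both bounds apply equally to derivations.

*Increments.* The sentences are exchangeable, so $I_m$ is concave in $m$. Hence

$$
\frac{I_{Lm}-I_m}{(L-1)m}\le\mathcal E_m\le\frac{I_m}{m}.
$$

A sufficiently large fixed integer $L$ proves the theorem. ∎

In this range the learning exponent is small because Zipf's exponent is close to one. At $\bar\ell=15$ it is below $0.05$ for every $x<1/8$.

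## VII. Conclusion

We have shown that, under (H), a typical normalized grammar produces a rank-frequency law with two regimes. The core consists of words reached from the start symbol before the grammar is exhausted. Its exponent tends to one as sentences lengthen. The tail consists of rare emissions from all $N$ symbols, and its exponent is set by the surface temperature. The root, neglected in the semi-annealed theory, changes the large-$N$ scaling at every fixed mean sentence length.

We have not treated unnormalized grammars (model W), the critical lines $x=1/8$ and $y=1/4$, or short sentences with $s_*\le a'<1$. For diverging $\bar\ell$, ranks between $N/\bar\ell^2$ and $o(N)$ also remain open. Finally, the theorems are asymptotic. A quantitative comparison with corpora would require their finite-size corrections.

## Appendix A: Rows and renewal estimates

### Proof of Lemma 1

Convergence to $\mathrm{PD}(b,0)$ for $b<1$ is the classical theorem for the REM Gibbs weights [21]. We prove the moment bound.

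Let $\varphi$ and $\bar\Phi$ be the Gaussian density and upper tail, and put $v=\sqrt{2\log n}$. Condition on $\max_jZ_j=z$. Then $\sum_jw_j^\theta$ is at most one plus a sum of $n-1$ independent variables in $[0,1]$. Their total mean is

$$
b_n(z)=\frac{n-1}{1-\bar\Phi(z)}\int_{-\infty}^ze^{-\theta\sigma(z-z')}\varphi(z')\,dz'.
$$

Set $z_1=(1+\theta/b)v/2$, which lies between $v$ and $\theta\sigma$. There are three cases.

- For $0\le z\le z_1$, use $\varphi(z')\le\varphi(z)e^{z(z-z')}$. The integral is at most $\varphi(z)/(\theta\sigma-z)\le C\bar\Phi(z)$.
- For $z>z_1$, the integral is at most its value at $z_1$ plus $\bar\Phi(z_1)$, hence at most $C/n$.
- For $z<0$, we have $b_n(z)\le n\le2n\bar\Phi(z)$.

Thus $b_n(z)\le C(1+n\bar\Phi(z))$. The variable $n\bar\Phi(\max_jZ_j)$ is stochastically dominated by a unit exponential. The $k$th moment of a sum of independent $[0,1]$ variables with total mean $b_n$ is at most $(b_n+k)^k$. This proves the moment bound.

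For $b<\theta'<\theta$, the inequality $w_j\le1/j$ gives

$$
\sum_{j>L}w_j^\theta\le L^{\theta'-\theta}\sum_jw_j^{\theta'}.\tag{A1}
$$

This uniform tail bound gives convergence of the weighted mean measures.

For $b>1$, the number of $Z_j$ above $v/b$ is binomial with mean $n^{1-1/b^2+o(1)}$. Except with superpolynomially small probability, the normalizing sum is therefore at least $n^{1+1/b^2-o(1)}$. Its largest term is at most $n^{2(1+\eta)/b}$, except with probability $n^{-2\eta}$. For small $\eta$ the ratio is a negative power of $n$, which proves (ii). ∎

### Proof of Lemma 2

Let $F_N$ be the law of $-\log w$ under the probability measure $w^s\sigma_1(dw)$. It is supported on $[\log2,\infty)$. By Lemma 1, it has a uniform exponential tail and converges to an absolutely continuous law $F$ with mean $\mu$.

Let $U_N=\sum_{d\ge0}F_N^{*d}$ and $k_\phi(v)=e^{-sv}\phi(e^v)$. Then

$$
S_\phi(t)=t^s\int k_\phi(\log t-v)\,U_N(dv).
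$$

A half-open interval of length $\log2$ has $U_N$-mass at most one. This proves the upper bound.

For the asymptotics we adapt Feller's proof of the renewal theorem [18]. Let $v_N\to\infty$. Any subsequential vague limit $U$ of $U_N(v_N+\cdot)$ has uniformly bounded mass on unit intervals, and satisfies $U=U*F$.

The Choquet–Deny lemma states that bounded continuous solutions of $f=f*F$ are constant for nonlattice $F$ [18]. Applying it to smoothed versions of $U$ shows that $U$ is a multiple of Lebesgue measure. The identity

$$
\int_{[0,v_N]}F_N\big((v_N-v,\infty)\big)\,U_N(dv)=1
$$

fixes the multiple as $1/\mu$.

It follows that $U_N([v,v+\eta))\to\eta/\mu$ for fixed $\eta$, uniformly over $v\ge\frac12\log t$. Smaller $v$ contribute $O(t^{-s/2})$ to the integral.

Both $k_\chi$, and $k_\iota$ on its support, have logarithmic derivative bounded by one. Riemann sums thus evaluate the integrals with vanishing relative error, even if $s\to1$. Finally, $\int k_\iota=1/s$ and $\int k_\chi=\Gamma(1-s)/s$. ∎

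## Appendix B: Counting paths

Here we prove Lemma 3.

### 1. Loops

Every nonsimple path has a shortest nonsimple prefix. This prefix either has $K+1$ edges, or consists of a simple path followed by an edge back to one of its own symbols. Summing over continuations multiplies its weight by $1/\delta$.

For $\beta=s$ or $1$, Eq. (7) and subadditivity give

$$
\mathbb E\Delta^\beta\le\delta^{-\beta}\big[(2q)^{\beta K}+(K+1)^2/N\big].
$$

This proves (i).

### 2. Pairs of paths

For $F\ge0$, write $\mathcal B[F]=\mathbb E\sum_{e\ne e'}F(w_e,w_{e'})$, where the sum runs over ordered pairs of edges leaving one symbol. There are $2N^2$ pairs from the same rule and $4N^2(N^2-1)$ pairs from different rules.

Prescribing two distinct endpoints leaves $2$ and $4N^2-2$ such pairs, respectively. By exchangeability, the restricted mean is $(1+O(N^{-2}))N^{-2}\mathcal B[F]$. If the prescribed endpoints coincide, it is at most $N^{-2}\mathcal B[F]$. Lemma 1 bounds $\mathcal B[w_e^\theta w_{e'}^\theta]$.

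For two simple paths, call an edge of $\gamma'$ a *return* if it is not an edge of $\gamma$ but ends at a symbol of $\gamma$. We claim that

$$
\mathbb E\sum_{\text{at least }j\text{ returns}}w(\gamma)^sw(\gamma')^s\le N^{-j+o(1)}\qquad(j=1,2).\tag{B1}
$$

Suppose there are exactly $j$ returns. If the union of the paths has $v$ symbols, it has $v-1+j$ edges. At most $j+1$ of its symbols have two outgoing edges.

The shape of the union is fixed by the path lengths and by the start, length and end of each excursion of $\gamma'$ from $\gamma$. There are at most $(K+2)^{3j+5}$ shapes, each with at most $N^{v-1}$ labelings.

For a given labeling the expectation factors over rows. One outgoing edge contributes $1/N$, or $\Lambda(2s)/N$ if it is shared. Two outgoing edges contribute at most $C/N^2$. Each shape therefore contributes at most $C^{j+1}N^{-j}$. Summing over $j$ proves Eq. (B1).

### 3. Collisions

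Distinct simple paths with the same endpoint have at least one return. By Eq. (B1), pairs with two or more returns contribute at most $t^{2s}N^{-2+o(1)}$ to $\mathbb EQ(t)$.

A pair with exactly one return consists of a common initial segment, two internally disjoint branches, and a common final segment. Its labelings leave a factor $1/N$. Summing over the lengths of the two branches bounds the contribution by

$$
\frac CN\sum_{d,d'\ge0}\iint\mathcal B\big[S_\chi(tww'w_e)\,S_\chi(tww'w_{e'})\big]\,\sigma_d(dw)\,\sigma_{d'}(dw').
$$

By Lemma 2, this is at most $C(\kappa t^s)^2/[N(1-\Lambda(2s))^2]$. This proves (ii).

### 4. The amplitude

Let $F(d,w)$ be either

$$
\frac{\phi(tw)}{S_\phi(t)}\,\mathbf 1[d\le K]\qquad\text{or}\qquad w^s\,\mathbf 1[d=k_N],
$$

where $k_N\to\infty$ and $k_N\le K$. Define

$$
\bar F(d,w)=\sum_{j\ge0}\int F(d+j,ww')\,\sigma_j(dw').
$$

Lemma 2 gives $F\le\bar F\le Cw^s$. For each fixed $d$, it also gives $F\to0$ and $\bar F-w^s\to0$, uniformly in $w\in(0,1]$. In the first case, the cutoff at $K$ causes an error of at most $Ct(2q)^{K-d}/\delta\to0$.

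Let $\Sigma_F=\sum_{\gamma\text{ simple}}F(|\gamma|,w(\gamma))$, and take any two such functions $F,F'$. By Eq. (B1), pairs with returns contribute $o(1)$ to $\mathbb E[\Sigma_F\Sigma_{F'}]$. In any other pair, either the paths split once, or one is a prefix of the other. Requiring distinct labels costs a factor $1-O(K^2/N)$. Hence

$$
\begin{aligned}
\mathbb E[\Sigma_F\Sigma_{F'}]=o(1)+\sum_{d\ge0}\int\Big\{&\mathcal B\big[\bar F(d+1,ww_e)\,\bar F'(d+1,ww_{e'})\big]\\
&+(F\bar F'+\bar FF'-FF')(d,w)\Big\}\,\sigma_d(dw).
\end{aligned}
$$

The $d$th term is at most $C\Lambda(2s)^d\le C2^{-sd}$. For fixed $d$, the second line tends to zero. Interpolating the two bounds above gives $|\bar F-w^s|\le o(1)\,w^\theta$. Dominated convergence now yields

$$
\mathbb E[\Sigma_F\Sigma_{F'}]=\frac{\mathcal B[w_e^sw_{e'}^s]}{1-\Lambda(2s)}+o(1),
$$

whichever $F,F'$ were chosen. Therefore $\mathbb E(\Sigma_F-\Sigma_{F'})^2\to0$. Taking $k_N=K$ proves (iii).

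To identify the limit, consider an infinite tree in which each vertex has two children of relative weight $q_*w_j$ for each $j$. The sequences $(w_j)$ at different vertices are independent and $\mathrm{PD}(a,0)$.

The sum $W^{(k)}$ of the $s_*$th powers of the weights in generation $k$ is a mean-one martingale. It is bounded in $L^2$, since $2q_*^{2s_*}J_a(2s_*)<1$. Its limit $W$ satisfies the equation in (iv). That equation implies $\mathbb P(W=0)\le\mathbb P(W=0)^2$, so $W>0$ almost surely. If $q_*=1/2$, every $W^{(k)}$ equals one.

In the RLM, fix $k$ and keep only the $L$ heaviest rules of each row. The first $k$ generations then have distinct symbols with probability tending to one. By Eqs. (7) and (A1), the discarded paths have mean $s$th-power weight tending to zero as $L\to\infty$, uniformly in large $N$.

The sum of $w(\gamma)^s$ over simple paths of length $k$ thus converges in law to $W^{(k)}$. Letting $k_N\to\infty$ slowly, and using the $L^2$ comparison above, proves (iv). ∎

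## Appendix C: The crossover equation

Here we prove Proposition 2. Let $\varrho_N$ be the empirical law of $t_Ng_i$, and set

$$
\Psi_N(u)=\frac1Nn_\chi(ut_N).
$$

We have $\mathbb E\Psi_N(u)\le Cu^s$, so $\varrho_N$ is tight. Pass to a subsequence along which $(W_N,\varrho_N)$ converges in law to $(W,\varrho)$. Put $\Psi_\varrho(u)=\int\chi(uz)\,\varrho(dz)$. Equation (9), Lemma 3 and Fatou's lemma give

$$
\mathbb E\,\big|\Psi_\varrho(u)-Wu^{s_*}\big|\le Cu^{2s_*}.\tag{C1}
$$

It remains to derive the fixed-point equation. Fix $u>0$, and put $t=ut_N$ and $z_i=tg_i$. Note that $t^s=O(N)$.

### 1. Averaging over rows

Let $F_i(z)=\sum_j\chi(zA_{ij})$, and let $\bar F(z)$ be its mean. The function $F_i$ is 1-Lipschitz and at most $z^\theta\sum_ew_e^\theta$, where $e$ runs over the edges leaving $i$. By Eq. (9), the two-edge estimate of Appendix B and Lemma 1,

$$
\bar F(z)\to2\int\chi(q_*zw)\,\nu_a(dw)
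$$

locally uniformly.

A simple path ending at $i$ does not use row $i$, so $z_i$ is independent of $F_i$. Also, $N^{-1}\sum_i\mathbb P(z_i>z)\le Cz^{-s}$. Replacing $z_i$ by $\min(z_i,L)$ in $N^{-1}\sum_iF_i(z_i)$ or $N^{-1}\sum_i\bar F(z_i)$ therefore causes a mean error $O(L^{\theta-s})$.

Take distinct $i,j\ne1$. Simple paths to $i$ through $j$ have mean total $s$th-power weight $O(K^2/N^2)$. Deleting them changes $z_i$ by $o_P(1)$, and likewise with $i,j$ exchanged. After these deletions, both arguments are independent of rows $i$ and $j$.

The truncated variables $F_i-\bar F$ are thus asymptotically uncorrelated. They are also bounded in $L^2$. Letting $N\to\infty$ and then $L\to\infty$, we obtain

$$
\frac1N\sum_iF_i(z_i)=2\int\Psi_N(q_*uw)\,\nu_a(dw)+o_P(1).\tag{C2}
$$

The same truncation shows that $\max_iF_i(z_i)/N\to0$ in probability.

The argument also applies to $F_i(z)=\sum_{j,k}\chi(zqM_{ijk})$, and gives Eq. (C2) without the factor 2.

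### 2. Resampling the incoming edges of one symbol

Fix a symbol $b\ne1$. Let $\pi_i$ be independent uniform symbols, independent of $M$. In each row $i$, exchange the names $b$ and $\pi_i$ among the children. Call the result $M'$, and use primes for its observables.

The grammar $M'$ has the same law as $M$ and is also independent of $\pi$. Moreover, $A'_{ib}=A_{i\pi_i}$.

Mark an edge from $i$ if it ends at $b$ or $\pi_i$. The total weight $g_i^\circ$ of simple paths to $i$ with no marked edge is the same in both grammars. By Eq. (7), in either grammar,

$$
\mathbb E\sum_{\gamma\text{ simple, marked}}w(\gamma)^s\le N^{-1+o(1)}.
$$

Hence $\Psi_N'(v)-\Psi_N(v)\to0$ in $L^1$ for each fixed $v$.

We now compare $g_b'$ and $\sum_ig_iA_{i\pi_i}$ with $\sum_ig_i^\circ A_{i\pi_i}$. Apart from a negligible term of weight at most $(2q)^K$, each difference consists of marked simple paths followed by an edge with prescribed endpoint. That last edge costs a further factor $1/N$. These paths have mean total $s$th-power weight at most $N^{-2+o(1)}$. Consequently,

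$$
tg_b'=\sum_iz_iA_{i\pi_i}+o_P(1).
$$

Given $M$, the terms on the right are independent. Thus

$$
\mathbb E\big[e^{-\sum_iz_iA_{i\pi_i}}\mid M\big]=\prod_i\Big(1-\frac{F_i(z_i)}N\Big)=e^{-2\int\Psi_N(q_*uw)\,\nu_a(dw)}+o_P(1).
$$

Let $H$ be a bounded Lipschitz function of finitely many values of $\Psi_N$. Symmetry among the symbols other than 1 gives

$$
\begin{aligned}
\mathbb E\big[H(\Psi_N)(1-\Psi_N(u))\big]&=\mathbb E\big[H(\Psi_N')e^{-tg_b'}\big]+o(1)\\
&=\mathbb E\big[H(\Psi_N)\,e^{-2\int\Psi_N(q_*uw)\,\nu_a(dw)}\big]+o(1).
\end{aligned}
$$

We may pass to the limit, since the part of the integral with $w<\eta$ has mean $O(\eta^{s-a})$. As $H$ is arbitrary, $\Psi_\varrho$ satisfies the first equation in (11) almost surely, for each $u$.

### 3. Identification of the limit

The function $u\mapsto\Psi(W^{\zeta_*}u)$ solves the same equation. By Eq. (C1) and $\mathbb EW^2<\infty$,

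$$
D=\sup_{u>0}u^{-2s_*}\,\mathbb E\big|\Psi_\varrho(u)-\Psi(W^{\zeta_*}u)\big|<\infty.
$$

The contraction estimate gives $D\le2q_*^{2s_*}J_a(2s_*)D$, so $D=0$.

Since $W>0$, it follows that $1-\Psi$ is the Laplace transform of a probability law, that of $R$, and that $\varrho$ is the law of $W^{\zeta_*}R$ given $W$. Letting $u\to\infty$ in Eq. (11) shows that $R>0$, because $\nu_a$ has infinite mass.

This identifies every subsequential limit. The second version of Eq. (C2) then gives Eq. (12). ∎

## Appendix D: From frequencies to counts

Here we prove Eq. (16). For independent draws this is a standard occupancy estimate [22]. We must also control dependence within a sentence.

Call either a word or a branching rule an *item*. Given $\mathcal G$, let $F_\alpha$ be the mean count of item $\alpha$ in one sentence, and let $P_\alpha\le F_\alpha$ be its probability of occurring. The mean number of distinct items in $m$ sentences is

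$$
\sum_\alpha[1-(1-P_\alpha)^m]=\sum_\alpha\chi(mP_\alpha)+O(\bar\ell),
$$

since $0\le e^{-mP}-(1-P)^m\le CP$. The error is $o(\kappa m^s)$.

### 1. Repetitions within a sentence

An occurrence of an item is specified by a path $\gamma$ and a final rule, whose entry in $M$ or $O$ we call $v$. Given this occurrence, let $\rho$ be the probability that the rest of the derivation contains the same item. Then $F_\alpha-P_\alpha$ is at most the sum of $w(\gamma)v\rho$ over occurrences of $\alpha$, with nonsimple paths contributing at most $\Delta$ over all items. Subadditivity gives

$$
0\le\sum_\alpha[\chi(mF_\alpha)-\chi(mP_\alpha)]\le m\Delta+m^s\sum_{\substack{\gamma\text{ simple}\\ \text{final rule}}}(w(\gamma)v)^s\rho^s.\tag{D1}
$$

Fix the path length, and bias the joint choice of grammar and occurrence by $(w(\gamma)v)^s$. The total mass of this measure is bounded, by Eq. (7) and Lemma 1.

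After normalization, the symbols at the roots of the remaining subtrees are independent and uniform. Rows of symbols off the path keep their original law. Until a symbol repeats, each further node therefore produces uniform children or a uniform word.

There are at most $K+2$ remaining subtrees, each with size of second moment $O(\delta^{-3})$. A union bound shows that a symbol repeats, or the specified word reappears, with probability at most $N^{-1+o(1)}$. A repeated branching rule requires a repeated symbol.

By Jensen's inequality, the last term in Eq. (D1) has mean at most $m^sN^{-s+o(1)}$. With Eq. (8), this allows us to replace $P_\alpha$ by $F_\alpha$.

### 2. Concentration

Let $Y$ be the number of distinct items, and let $U_k$ count those seen only in sentence $k$. The Efron–Stein inequality [23] gives

$$
\operatorname{Var}(Y\mid\mathcal G)\le\sum_k\mathbb E[U_k^2\mid\mathcal G].
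$$

We have $\sum_kU_k\le Y$, and $U_k$ is at most the length of sentence $k$.

A sentence has length $j$ with probability at most $(4p_Eq)^{j-1}=(1-\delta^2)^{j-1}$. Splitting according to whether its length exceeds $L=\bar\ell^2\log^2(m\bar\ell)$ gives

$$
\operatorname{Var}(Y\mid\mathcal G)\le L\,\mathbb E[Y\mid\mathcal G]+o(1)=O_P(L\kappa m^s).
$$

In both cases of Theorem 2, $L=o(\kappa m^s)$. Chebyshev's inequality completes the proof of Eq. (16). ∎
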